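# A functional central limit theorem for the Bayes and Gibbs learning curves of the spherical perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher perceptron, uniform on the unit sphere of $\mathbb R^n$, labels standard gaussian inputs, and each label is flipped with a known probability $\mu\in[0,1/2)$. We study the generalization errors of the Bayes and Gibbs rules after $\alpha n$ examples. Centered at the replica curves and multiplied by $\sqrt n$, they converge as processes in $\alpha$, on every compact subinterval of $(0,\infty)$, to continuous gaussian processes with explicit covariances. The number of examples needed to reach a prescribed error is also asymptotically gaussian.

## 1 Introduction

### From urns back to perceptrons

Boucheron and Gardy [4] observed that the statistical physics of learning gave mean learning curves, notably for perceptrons, but left open how far one experiment strays from them. They turned to symmetric Boolean functions with classification noise, where learning reduces to an occupancy scheme. There they found gaussian fluctuations, and they asked how general this behavior is. We answer the question for the model that motivated it, the perceptron of [10, 14, 15], with the same kind of noise.

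The teacher $\theta^0$ is uniform on the unit sphere of $\mathbb R^n$. The inputs $x_1,x_2,\dots$ are independent, with standard gaussian law $\gamma$. The label $y_i$ is $\operatorname{sgn}(\theta^0\cdot x_i)$, flipped independently with a fixed probability $\mu\in[0,1/2)$. Let $\nu_k$ be the posterior law of $\theta^0$ after $k$ examples. The *Gibbs rule* uses a perceptron drawn from $\nu_k$, and the *Bayes rule* takes the majority vote. Their generalization errors are the random variables

$$
\epsilon^G_k=\frac1\pi\int\arccos(\theta\cdot\theta^0)\,d\nu_k,\qquad
\epsilon^B_k=\gamma\Big\{x:\ \operatorname{sgn}\!\int\operatorname{sgn}(\theta\cdot x)\,d\nu_k\ne\operatorname{sgn}(\theta^0\cdot x)\Big\}.
$$

For every such $\mu$, and for $k/n$ in any compact subinterval of $(0,\infty)$, we prove that both curves have gaussian fluctuations of order $n^{-1/2}$ at the level of sample paths. We compute the covariance between any two times. We also obtain the limit law of the time needed to reach a given error, a question that [4] raised for urns.

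The likelihood is discontinuous. It vanishes on a half-space when $\mu=0$, and it is not log-concave when $\mu>0$. Our starting point is that applying an invertible matrix to the perceptrons, and its inverse transpose to the inputs, changes no label. This gives an exact identity for overlaps in which the likelihood is never differentiated.

### Earlier work on fluctuations

The mean curves were predicted in [10, 14, 15] and proved by Barbier, Krzakala, Macris, Miolane and Zdeborová [3]. The variance of the error was studied by simulation in [5]. Fluctuations are known for linear regression, where the estimator has a closed form [1, 12].

The closest limit theorems concern overlaps at one fixed value of the parameters. Shcherbina and Tirozzi [16] treat a regularized convex form of Gardner's storage problem, which has no teacher. Talagrand [17] treats high-temperature models, and Camilli, Contucci and Mingione [6] treat pair interactions on the Nishimori line. Free energy fluctuations of symmetric perceptrons are obtained in [8]. We know of no published limit law for $\epsilon^B_k$ or $\epsilon^G_k$ in the proportional regime, nor of a limiting process for these curves.

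Several of our tools are borrowed. Deriving a linear system for overlaps by the cavity method follows [16, 17], and its one-time eigenvalues are those of de Almeida and Thouless [7]. Signed counting of replicas is the algebra of the replica method, formalized in [11]. That further observations force overlaps to concentrate is the idea of [2, 13]. The notation $\prec$ and the style of our bootstrap come from random matrix theory [9].

Section 2 describes the mean curves and defines the constants in our formulas; Theorems 4.2 and 5.1 can be read right after it. Section 3 derives the equations for overlaps. Section 4 treats one sample size and Section 5 the whole curve. Section 6 discusses extensions, and an appendix contains three deferred proofs.

## 2 The classical problem: the mean curves

Put $\kappa=1-2\mu$, $c_0=\kappa\sqrt{2/\pi}$ and $P(u)=\mu+\kappa\mathbf 1_{u>0}$. Only the products $y_ix_i$ enter the posterior, so we rename them $x_i$. Given $\theta^0$, they are independent with density $2P(\theta^0\cdot x)$ with respect to $\gamma$. Then

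$$
\nu_k(d\theta)=V_k^{-1}\prod_{i\le k}P(\theta\cdot x_i)\,d\theta ,
$$

where $d\theta$ is the uniform probability. Let $w_k$ be the mean of $\nu_k$ and $\mathcal F_k=\sigma(x_1,\dots,x_k)$.

One example is described by a scalar model. Let $\varphi,\Phi$ be the density and distribution function of a standard normal variable $G$. For $0\le q<1$ put

$$
Z(q,\omega)=\mu+\kappa\,\Phi\big(\omega/\sqrt{1-q}\big),\qquad g=\partial_\omega\log Z,\qquad g'=\partial_\omega g .
$$

Let $B$ be a Brownian motion on $[0,1]$. The symbol $\mathbb E$, and the Var and Cov of functions of $B$, refer to its law tilted by $2P(B_1)$. Since $Z$ solves the backward heat equation, each $(\partial_\omega^jZ/Z)(q,B_q)$ is a martingale under this law. In particular $g$ and $g'+g^2$ are martingales, and the second has mean zero. By Itô's formula, $r(q)=\mathbb E\,g(q,B_q)^2$ has derivative $\mathbb E\,g'(q,B_q)^2$. The replica equation is

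$$
\frac q{1-q}=t\,r(q).\tag{1}
$$

Let $q_t$ be its solution. Put $v_t=1-q_t$, $r_t=r(q_t)$, $g_t=g(q_t,B_{q_t})$ and $g'_t=g'(q_t,B_{q_t})$. For $s\le t$ define

$$
\lambda_{st}=\frac1{v_sv_t}-s\,\mathbb E g'_sg'_t,\qquad
\beta_{st}=s\,\mathbb E\Big[g_sg_t\Big(g'_t+\frac1{v_t}\Big)\Big],
$$

$$
N(s,t)=\frac2{v_s^2}-2+s\Big[4\,\mathbb E g_sg_tg'_t+\operatorname{Cov}(2g_sg_t-g_s^2,\ g_t^2)\Big],
$$

$$
N'(s,t)=\frac{2q_s}{v_s^2}+s\Big[2\,\mathbb E g_sg_tg'_t+\operatorname{Cov}(g_sg_t-g_s^2,\ g_t^2)\Big],
$$

and write $\lambda_t=\lambda_{tt}$, $\beta_t=\beta_{tt}$.

**Lemma 2.1** *Equation (1) has a unique solution for each $t>0$. The map $t\mapsto q_t$ is a smooth bijection onto $(0,1)$, with derivative $r_t/\lambda_t$. All the $\lambda_{st}$ and $\beta_t$ are positive.*

The proof is in Section 7.1. The mean curves are

$$
\bar\epsilon^{\,G}(t)=\tfrac1\pi\arccos q_t,\qquad \bar\epsilon^{\,B}(t)=\tfrac1\pi\arccos\sqrt{q_t}.
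$$

**Conventions.** Estimates are uniform for $k/n$ in compact subsets of $(0,\infty)$. An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$. We write $X\prec\Psi$, or $X=O_\prec(\Psi)$, if $|X|\le n^\varepsilon\Psi$ is overwhelming for every $\varepsilon>0$. For polynomially bounded $X$, this bound passes to conditional $L^p$ norms by Markov's inequality. A number is $\tilde O(y)$ if it is $O(n^\varepsilon y+n^{-D})$ for all $\varepsilon,D>0$.

## 3 Replicas and their equations

### 3.1 Counting replicas

Fix a set $\mathcal T$ of boundedly many times $t=k/n$, with maximum $T$. For each $t\in\mathcal T$, draw an infinite sequence of *students* from $\nu_{nt}$, all independent given $\mathcal F_{nT}$ and the teacher. The *replicas* $\theta^a$ are the students and the teacher. We write $t_a$ for the time of $a$, and set $t_0=T$.

By Bayes' formula, the teacher is exchangeable with the students of time $T$. If $a\ne b$ and $t_a\le t_b$, the pair $(\theta^a,\theta^b)$ has the law of a student of time $t_a$ together with the teacher. Put

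$$
R_{ab}=\theta^a\cdot\theta^b,\qquad S_i^a=\theta^a\cdot x_i,\qquad Q_{ab}=q_{t_a\wedge t_b}\ \ (a\ne b),\qquad Q_{aa}=1 .
$$

Let $I\ni0$ be a finite set of replicas, containing $m_t$ students of time $t$. If a function $f$ takes a constant value $f(t)$ on the other students of time $t$, define

$$
\sum\nolimits^*_cf(c)=\sum_{c\in I}f(c)-\sum_tm_tf(t).
$$

Enlarging $I$ does not change this number. If $f$ depends only on $t_c$, it equals $f(T)$.

An array is *supported by $I$* if it is invariant under the time-preserving permutations of the students outside $I$. We multiply such arrays using $\sum^*$. Iterated sums commute and the product is associative. Indeed, ordinary sums over $I$ and $\ell_t$ further students of each time $t$ are polynomials in the $\ell_t$, and $\sum^*$ is their value at $\ell_t=-m_t$.

Let $\Lambda_{ab}=q_{t_a\wedge t_b}/v_{t_a\wedge t_b}$ for $a\ne b$, and $\Lambda_{aa}=0$. Then $(Q\Lambda)_{aa}=0$. For $a\ne b$, of times $s$ and $t$,

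$$
(Q\Lambda)_{ab}=(q_s-q_{s\wedge t})\frac{q_t}{v_t}+v_s\frac{q_{s\wedge t}}{v_{s\wedge t}}=q_{s\wedge t}.
$$

Hence

$$
Q^{-1}=\mathrm{Id}-\Lambda.\tag{2}
$$

### 3.2 An exact identity

Let $F$ be a polynomial in the overlaps $R_{cd}$ of distinct elements of $I$. Put $\Xi_{cd}=\partial F/\partial R_{cd}$ for $c\ne d$, and $\Xi_{cc}=-\sum_{d\ne c}R_{cd}\Xi_{cd}$.

**Lemma 3.1** *For all $a,b\in I$, possibly equal,*

$$
\frac1n\sum_{i\le nT}\mathbf E\big[F(S_i^aS_i^b-R_{ab})\big]+\mathbf E[FR_{ab}]-\sum\nolimits_c^*\mathbf E[FR_{ac}R_{cb}]=-\frac1n\,\mathbf E(R\,\Xi R)_{ab}.\tag{3}
$$

*Proof.* With respect to uniform replicas and gaussian examples, the joint density is

$$
2^{nT}\prod_{c\in I}\prod_{i\le nt_c}P(S_i^c)\ \prod_tV_{nt}^{-m_t}.
$$

Consider the vector field

$$
\dot\theta^c=R_{bc}(\theta^a-R_{ac}\theta^c),\qquad \dot x_i=-S_i^a\theta^b .
$$

Its flow sends $\theta^c$ to $\mathsf A\theta^c/|\mathsf A\theta^c|$ and $x_i$ to $\mathsf A^{-\top}x_i$, for a common matrix with $\dot{\mathsf A}=\theta^a(\theta^b)^{\top}\mathsf A$. So every factor $P(S_i^c)$ is constant along the flow.

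In $V_{nt}$ the flow inserts the Jacobian $\det\mathsf A/|\mathsf A\theta|^n$. Therefore $\log V_{nt}$ has derivative

$$
R_{ab}-n\int(\theta\cdot\theta^a)(\theta\cdot\theta^b)\,d\nu_{nt}.
$$

The divergence in $\theta^c$ is $R_{ab}-nR_{ac}R_{bc}$ for $c\ne a$, and zero for $c=a$. The gaussian divergence in $x_i$ is $S_i^aS_i^b-R_{ab}$. Finally, $\dot F=(R\,\Xi R)_{ab}$.

Change variables along the flow in $\mathbf EF$, and differentiate at time zero. This is legitimate because the logarithmic derivatives are $O(1+\sum|x_i|^2)$ for fixed $n$. Since $\sum m_t=|I|-1$, the terms $R_{ab}$ from the divergences in $\theta^c$ cancel those from the $V_{nt}$. Dividing by $n$ gives (3). ∎

### 3.3 What happens to one example?

In this subsection the $q_t$ need not solve (1). We make the following assumption.

> **(A)** The $q_t$ lie in a fixed compact subset of $(0,1)$ and increase with $t$ by steps of at least $c/K$. Also $|I|\le K$, and $R_{01}-q_t\prec\Psi$ when $\theta^1$ is drawn from $\nu_{nt}$ or $\nu_{nt-1}$. Either $K=O(1)$ and $n^{-1/2}\le\Psi\le n^{-c}$, or $\Psi=n^{-1/2}$ and $K\le n^{c_1}$.

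Here $c_1>0$ is a small absolute constant, and exponents written $K^C$ are absolute. The test function $F$ and its gradient are bounded by a fixed power of $n$. We put

$$
U_{cd}=\mathbf E[F\,(R_{cd}-Q_{cd})].
$$

This array is symmetric, has zero diagonal and is supported by $I$.

Fix $i\le nT$. Let $\nu'_t$ be the posterior $\nu_{nt}$ with example $i$ deleted. Put $P_t=P$ and $Z_t=Z$ if $i\le nt$, and $P_t=Z_t=1$ otherwise. Under the *cavity law* $\mathbf E'$, the replicas are drawn from the $\nu'_t$, and $x=x_i$ is independent with law $\gamma$. The true law has density

$$
W=2\prod_{c\in I}P_{t_c}(\theta^c\cdot x)\prod_tz_t(x)^{-m_t},\qquad z_t(x)=\int P_t(\theta\cdot x)\,d\nu'_t .
$$

Under the true law, $z_t(x)\le n^{-D}$ has probability at most $2n^{-D}$. Consequently, an event that involves at most two replicas and is overwhelming for the cavity law is overwhelming for the true law.

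Let $w'_t$ be the mean of $\nu'_t$, and let $\xi^c=\theta^c-w'_{t_c}$. Let $\mathcal G$ be the following event, for small $\varepsilon$ and large $D$.

- The Gram matrix of the family $(w'_t,\xi^c)_{t\in\mathcal T,\,c\in I}$ is within $n^\varepsilon\Psi$, entrywise, of $\Sigma_0=(q_{s\wedge t})\oplus\operatorname{diag}(v_{t_c})$.
- For further centered draws $\xi,\xi'$ from any $\nu'_t$, the product $\xi\cdot\xi'$ and the products of $\xi$ with the family are at most $n^\varepsilon\Psi$, except with conditional probability $n^{-D}$.

This event is overwhelming for both laws. The least eigenvalue of $\Sigma_0$ is at least $c/K$.

Let $\Pi$ be the projection on the span of the family. Let $\mathcal B$ be the box where $\omega_t=w'_t\cdot x$ and $\xi^c\cdot x$ are all at most $\sqrt{L\log n}$ in absolute value, for a large fixed $L$. These variables have gaussian tails under both laws, because each $|S_i^c|$ is half-normal and the density of $x$ is at most 2. So leaving $\mathcal B$ has probability $O(Kn^{-cL})$. Put

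$$
\hat z_t=Z_t(|w'_t|^2,\omega_t),\qquad\zeta_t=z_t/\hat z_t-1 .
$$

**Lemma 3.2** *On $\mathcal G$, uniformly for $\Pi x\in\mathcal B$, and for each integer $p\geq1$,*

$$
\Big|\int\zeta_t\,\gamma(dx\mid\Pi x)\Big|\le\tilde\Psi^2,\qquad\int\zeta_t^{2p}\,\gamma(dx\mid\Pi x)\le C_p\tilde\Psi^{2p},
$$

*where $\tilde\Psi=K^Cn^{C\varepsilon}\Psi$. Here $D$ is large in terms of $L$ and $p$.*

*Proof.* Assume $i\le nt$, since otherwise $\zeta_t=0$, and drop the index $t$. The power $\zeta^m$ is the average of $\prod_{j\le m}(P(\theta^j\cdot x)/\hat z-1)$ over $m$ further draws $\theta^j=w'+\xi^j$.

Given $\Pi x$, the $\theta^j\cdot x$ are gaussian. Their means are $\omega+u_j$ and their covariance is $(1-|w'|^2)\mathrm{Id}+\Sigma$, where

$$
u_j=\xi^j\cdot\Pi x,\qquad\Sigma_{jl}=\xi^j\cdot\xi^l-\Pi\xi^j\cdot\Pi\xi^l\ \ (j\ne l),\qquad\Sigma_{jj}=-2\xi^j\cdot w'-|\Pi\xi^j|^2 .
$$

These quantities, and $|\Pi\xi^j|$, are at most $\tilde\Psi$ outside a set of draws of measure $O(Kn^{-D})$. That set is negligible, since $1/\hat z\le n^{CL}$.

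Let $f(u,\Sigma)$ be the conditional expectation of the product. For $|u|,|\Sigma|\le n^{-c}$, each derivative of $f$ is bounded by a power of $\log n$. To see this, differentiate the gaussian density. The region at distance more than $\log n$ from the mean is negligible. Elsewhere, each derivative is at most a power of $\log n$ times the density at $(u,\Sigma)=0$, under which each factor has $L^1$ norm at most 2.

The function $f$ vanishes when $u_j$ and row $j$ of $\Sigma$ vanish. So every monomial of its Taylor expansion involves every $\xi^j$. Split each $\Sigma_{jj}$ into its two terms. A monomial of degree one in some $\xi^j$ has average zero. The others have total degree at least $2m$ in the $\xi^j$, and each of their factors has degree at most two. They therefore have at least $m$ factors and are $O(\tilde\Psi^m)$, as is the remainder of order $m+1$. For $m=1$, the surviving terms contain two factors or the factor $|\Pi\xi^1|^2$, and are $O(\tilde\Psi^2)$. Logarithms are absorbed by increasing $C$. ∎

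To express the result, let $f=(f_c)$ be a family of functions or distributions, with $f_c=P_{t_c}$ for all but finitely many $c$. Define

$$
\langle f\rangle=\mathbb E\prod_c\frac{\int f_c(B_{q_{t_c}}+\sqrt{v_{t_c}}\,u)\,\varphi(u)\,du}{Z_{t_c}(q_{t_c},B_{q_{t_c}})}.
$$

Let $\partial_c$ differentiate $f_c$, and let $S^c$ multiply $f_c$ by its argument. An operator written alone inside the brackets acts on $(P_{t_c})$. Put

$$
\Delta=\tfrac12\sum\nolimits^*_{c,d}U_{cd}\partial_c\partial_d,\qquad
\Lambda^i_{cd}=\langle\partial_c\partial_d\rangle,\qquad
M^i_{cd}=\langle\partial_c\partial_d\Delta\rangle-\Lambda^i_{cd}\langle\Delta\rangle .
$$

**Lemma 3.3** *Under (A), for $a,b\in I$,*

$$
\mathbf E\big[F(S_i^aS_i^b-R_{ab})\big]=\big(Q\Lambda^iQ\ \mathbf EF+U\Lambda^iQ+Q\Lambda^iU+QM^iQ\big)_{ab}+\tilde O(K^C\Psi^2\,\mathbf E|F|).
$$

*Proof.* Let $\psi$ be $1$ or $S^aS^b$. By Lemma 3.2 with $I$ empty, $\zeta_t\prec K^C\Psi$ under the cavity law, hence under the true law. In $\mathbf E[F\psi]$ we may therefore restrict to $\mathcal G$, to $\mathcal B$ and to $|\zeta_t|\le n^\varepsilon\tilde\Psi$, at the cost of an arbitrary negative power of $n$.

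Let $\hat W$ be $W$ with $z_t$ replaced by $\hat z_t$. On the restricted set,

$$
W=\hat W\Big(1-\sum m_t\zeta_t+O\big(K^2\sum\zeta_t^2\big)\Big).
$$

Both $\psi$ and $\hat W$ depend on $x$ only through $\Pi x$. Integrating the other coordinates with Lemma 3.2 removes the restriction on $\zeta_t$ and replaces $W$ by $\hat W$, with relative error $O(K^2\tilde\Psi^2)$.

On $\mathcal B$, expand $\hat W$ and the density of $(\omega_t,\xi^c\cdot x)$ to first order in the Gram matrix, around $\Sigma_0$. The relative error is again $O(K^Cn^{C\varepsilon}\Psi^2)$. At $\Sigma_0$, the density times $\hat W$ is a probability density. Under it each $|\omega_t|$ and $|S^c|$ has gaussian tails, so $\mathcal B$ can be removed. We then remove $\mathcal G$. The term of order zero is $\langle\psi\rangle\mathbf E'F$.

For the linear term, multiply the deviation of the Gram matrix by $F$ and apply $\mathbf E'$. Call the resulting blocks $U^{ww},U^{\xi w},U^{\xi\xi}$. The cavity version of $U$ is

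$$
U'_{cd}=U^{ww}_{t_ct_d}+U^{\xi w}_{ct_d}+U^{\xi w}_{dt_c}+U^{\xi\xi}_{cd}.
$$

This also holds for $c\notin I$. In that case $U^{\xi w}_{ct}=0$, $U^{\xi\xi}_{cd}=0$ for $d\ne c$, and $U^{\xi\xi}_{cc}=-U^{ww}_{t_ct_c}$.

The variation of a gaussian expectation is half the variation of the covariance, contracted with the second derivatives. Differentiation in $\xi^c\cdot x$ acts as $\partial_c$. Differentiation in $\omega_t$ acts as $\sum_c^*\mathbf 1_{t_c=t}\partial_c$, the negative terms coming from $Z_t^{-m_t}$. By the heat equation, varying $|w'_t|^2$ in $\hat z_t^{-m_t}$ contributes $\frac12m_tU^{ww}_{tt}\,\partial_\omega^2Z_t/Z_t$. This is exactly the term of $\sum^*$ given by $U^{\xi\xi}_{cc}$ for $c\notin I$. So, with $\Delta'$ built from $U'$,

$$
\mathbf E[F\psi]=\langle\psi\rangle\,\mathbf E'F+\langle\Delta'\psi\rangle+\tilde O(K^C\Psi^2\,\mathbf E'|F|).\tag{4}
$$

Smoothness of $F$ has not been used. Apply (4) with $\psi=1$ to $|F|$, to $F(R_{cd}-Q_{cd})$ and to $F$. Within the same error, this replaces $\mathbf E'|F|$ by $\mathbf E|F|$, $U'$ by $U$, and $\mathbf E'F$ by $\mathbf EF-\langle\Delta\rangle$.

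Gaussian integration by parts reads $\langle S^af\rangle=\sum_c^*Q_{ac}\langle\partial_cf\rangle$. With Leibniz's rule it gives $\langle S^aS^b\rangle=(Q+Q\Lambda^iQ)_{ab}$ and

$$
\langle\Delta\,S^aS^b\rangle=\big(U+U\Lambda^iQ+Q\Lambda^iU+Q\langle\Delta\rangle+Q\langle\partial\partial\Delta\rangle Q\big)_{ab}.
$$

It remains to subtract $\mathbf E[FR_{ab}]=Q_{ab}\mathbf EF+U_{ab}$. ∎

### 3.4 The linear system

For a given $i$, write $g_c=g_{t_c}$ and $g'_c=g'_{t_c}$ if $i\le nt_c$, and $g_c=g_c'=0$ otherwise. Then $\Lambda^i_{cd}=\mathbb Eg_cg_d$ for $c\ne d$, and $\Lambda^i_{cc}=0$.

First take one time $t$, an arbitrary $q$ satisfying (A) with $K=O(1)$, and $F=1$. The terms of order zero in (3) give

$$
t\,r(q)(1-q)^2=q(1-q)+\tilde O(\Psi).\tag{5}
$$

From now on the $q_t$ solve (1). Then $n^{-1}\sum_i\Lambda^i=\Lambda$. Put $M=n^{-1}\sum_iM^i$ and $\ell_a=\sum_c^*U_{ac}g_c$. Since $\partial_\omega^2Z/Z=g^2+g'$, we have, for $a\ne b$,

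$$
M_{ab}=\frac1n\sum_i\Big\{U_{ab}\,\mathbb Eg'_ag'_b+\mathbb E[g'_ag_b\ell_a+g_ag'_b\ell_b]+\tfrac12\operatorname{Cov}\Big(g_ag_b,\sum\nolimits_c^*g_c\ell_c\Big)\Big\}.\tag{6}
$$

Let $\mathcal HU$ be the off-diagonal part of $Q^{-1}UQ^{-1}-M$.

**Proposition 3.4** *Under (A), for all $a\ne b$,*

$$
(\mathcal HU)_{ab}=\frac1n\,\mathbf E\frac{\partial F}{\partial R_{ab}}+\tilde O\Big(K^C\Psi^2\,\mathbf E|F|+K^C\frac\Psi n\,\mathbf E|\nabla F|\Big).
$$

*Proof.* We may add $a,b$ to $I$. Insert Lemma 3.3 in (3), and expand $R_{ac}R_{cb}$ around $Q$. Up to the stated error, the left side is

$$
\big(Q(\Lambda-\mathrm{Id})Q+Q\big)\mathbf EF+U(\Lambda-\mathrm{Id})Q+Q(\Lambda-\mathrm{Id})U+U+QMQ .
$$

By (2) this equals $QMQ-U$. The right side is $-n^{-1}Q(\mathbf E\Xi)Q$, up to the same error. This holds for every entry, including the diagonal. Multiply on both sides by $Q^{-1}$. ∎

Suppose there is one time $t$. Put $u_a=\sum_c^*U_{ac}$, $\sigma=\sum_a^*u_a$ and $\chi_t=q_t^2/v_t^2-\frac t2\operatorname{Var}g_t^2$. Then (2) and (6) give

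$$
(\mathcal HU)_{ab}=\lambda_tU_{ab}-\beta_t(u_a+u_b)+\chi_t\sigma .\tag{7}
$$

If $\mathcal HU$ has row sums $e_a$ and total $e$, summing (7) with $\sum^*$ yields

$$
(\lambda_t+\beta_t)u_a=e_a+\beta_t\sigma,\qquad\lambda_t\sigma=e.\tag{8}
$$

So $\mathcal H$ is invertible when there is one time. Section 7.2 extends this to several times.

**Lemma 3.5** *On symmetric arrays with zero diagonal supported by $I$, the operator $\mathcal H$ has an inverse of sup norm at most $C|I|^C$. For fixed $I$, this inverse is $\frac12$-Hölder in the times. Both statements are uniform on compact sets of times, including coinciding times.*

## 4 The static case

### 4.1 Concentration of the overlap

Section 7.3 proves a crude estimate: for some $c>0$ and $\theta^1$ drawn from $\nu_k$,

$$
R_{01}-q_{k/n}\prec n^{-c}.\tag{9}
$$

Suppose that $R_{01}-q_{k/n}\prec\Psi$ on all compact ranges, with $n^{-1/2}\le\Psi\le n^{-c}$. Put $d=R_{01}-q_{k/n}$ and $F=d^{2p-1}$. Proposition 3.4 and Lemma 3.5 give

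$$
\mathbf Ed^{2p}=\tilde O\big(\Psi^2\,\mathbf E|d|^{2p-1}+n^{-1}\mathbf Ed^{2p-2}\big).
$$

By Hölder's inequality, $d\prec\Psi^2+n^{-1/2}$. After finitely many iterations,

$$
R_{01}-q_{k/n}\prec n^{-1/2}.\tag{10}
$$

So (A) holds with $\Psi=n^{-1/2}$. Put $\delta=\sqrt n(R-Q)$. Let $e^{cd}$ be the array equal to 1 at $(c,d)$ and $(d,c)$ and to 0 elsewhere, and let $\Gamma^{cd}=\mathcal H^{-1}e^{cd}$. For $F$ a polynomial in $\delta$, Proposition 3.4 becomes

$$
\mathbf E[\delta_{ab}F]=\sum_{c<d}\Gamma^{cd}_{ab}\,\mathbf E\frac{\partial F}{\partial\delta_{cd}}+\tilde O\big(K^Cn^{-1/2}\,\mathbf E(|F|+|\nabla F|)\big).\tag{11}
$$

Take $K$ fixed and $F$ a monomial. By induction on the degree, the moments of $\delta$ converge to those given by Wick's formula. Hence $\delta$ is asymptotically gaussian and centered, with covariance $\Gamma$, for any finite set of distinct limiting times. Define

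$$
X_t=\sqrt n(\theta^0\cdot w_{nt}-q_t),\qquad A_t=\sqrt n(|w_{nt}|^2-q_t),\qquad Y_t=2X_t-A_t .
$$

The variables $X_t$ and $A_t$ are conditional expectations of $\delta_{01}$ and $\delta_{12}$. Their joint moments are moments of $\delta$, with new students in each factor. So they too are asymptotically jointly gaussian and centered.

### 4.2 From overlaps to errors

**Proposition 4.1** *For $t=k/n$,*

$$
\sqrt n\big(\epsilon_k^G-\bar\epsilon^{\,G}(t)\big)=-\frac{X_t}{\pi\sqrt{1-q_t^2}}+O_\prec(n^{-1/2}),\qquad
\sqrt n\big(\epsilon_k^B-\bar\epsilon^{\,B}(t)\big)=-\frac{Y_t}{2\pi\sqrt{q_tv_t}}+O_\prec(n^{-1/8}).
$$

*Proof.* The first formula follows from (10) and Taylor's formula. So does the second, if $\epsilon^B_k$ is replaced by $\pi^{-1}\arccos(\theta^0\cdot w/|w|)$, where $w=w_k$. This is the error of Watkin's center-of-mass rule [18]. We must compare the two rules. Put

$$
p(x)=\int\operatorname{sgn}(\theta\cdot x)\,d\nu_k,\qquad
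\hat p(x)=2\Phi\Big(\frac{w\cdot x}{\sqrt{1-|w|^2}}\Big)-1,
$$

and let $f_\theta(x)=\operatorname{sgn}(\theta\cdot x)-\hat p(x)$ and $\mathsf d=\operatorname{sgn}p-\operatorname{sgn}\hat p$. The two errors differ by

$$
-\tfrac12\int\hat p\,\mathsf d\,d\gamma-\tfrac12\int f_{\theta^0}\,\mathsf d\,d\gamma .
$$

Lemma 3.2 with $I$ empty gives $p-\hat p\prec n^{-1/2}$ for $x$ of law $\gamma$. Where $\mathsf d\ne0$ we have $|\hat p|\le|p-\hat p|$. So $\gamma(\mathsf d\ne0)\prec n^{-1/2}$, and the first integral is $O_\prec(1/n)$.

For four independent draws from $\nu_k$, we have $\int\prod_{j\le4}f_{\theta^j}\,d\gamma\prec1/n$. Indeed, in the expansion of Lemma 3.2, a monomial involving four indices has at least two factors. For even $m$, Hölder's inequality on $\gamma^{\otimes m}$ gives

$$
\int\Big(\int f_\theta\,\mathsf d\,d\gamma\Big)^md\nu_k\le\|\mathsf d\|_{4/3}^m\Big[\int\Big(\int\prod_{j\le4}f_{\theta^j}\,d\gamma\Big)^md\nu_k^{\otimes4}\Big]^{1/4}\prec n^{-3m/8-m/4}.
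$$

Since $\theta^0$ has conditional law $\nu_k$, the second integral is $O_\prec(n^{-5/8})$. ∎

### 4.3 Variance and limiting distribution

We drop the time index and solve (7) and (8) for $\Gamma=\Gamma^{12}$. We find

$$
\sigma=\frac2\lambda,\qquad u_c-\sigma=\frac{\mathbf 1_{c\in\{1,2\}}-2}{\lambda+\beta},\tag{12}
$$

$$
\Gamma_{34}=\frac1{\lambda^2}\Big(\frac{4\beta^2}{\lambda+\beta}-2\chi\Big),\qquad\Gamma_{13}-\Gamma_{34}=\frac\beta{\lambda(\lambda+\beta)} .
$$

By exchangeability, $\mathbf EA^2$ and $\mathbf EAX$ tend to $\Gamma_{34}$, and $\mathbf EX^2$ tends to $\Gamma_{13}$. So $X-A$ is asymptotically uncorrelated with $A$, and has positive variance. The limiting variance of $Y=A+2(X-A)$ is $(4\beta-2\chi)/\lambda^2=N(t,t)/\lambda^2$. With Proposition 4.1, this proves the static result.

**Theorem 4.2** *Fix $\mu\in[0,1/2)$ and $\alpha>0$, and let $k=\lfloor\alpha n\rfloor$. Then $\sqrt n(\epsilon^B_k-\bar\epsilon^{\,B}(\alpha))$ and $\sqrt n(\epsilon^G_k-\bar\epsilon^{\,G}(\alpha))$ converge, with all their moments, to centered normal laws. The variances are positive and equal to*

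$$
\sigma_B^2=\frac{N(\alpha,\alpha)}{4\pi^2q_\alpha v_\alpha\lambda_\alpha^2},\qquad
\sigma_G^2=\frac1{\pi^2(1-q_\alpha^2)}\Big(\frac{N(\alpha,\alpha)}{\lambda_\alpha^2}-\frac{3\beta_\alpha}{\lambda_\alpha(\lambda_\alpha+\beta_\alpha)}\Big).
$$

### 4.4 The influence of the ratio $\alpha$

Let $\rho=\kappa\varphi/(\mu+\kappa\Phi)$, and let $\alpha\to\infty$ in these formulas. In the variable $u=B_q/\sqrt v$ we have $g=\rho(u)/\sqrt v$. Dominated convergence and one integration by parts give

$$
v^{1/2}r\to c_0\mathbf E\rho(G),\qquad v^{3/2}\mathbb Eg^4\to c_0\mathbf E\rho(G)^3,\qquad\mathbb Eg^2g'\sim-\tfrac13\mathbb Eg^4 .
$$

Formula (16) below gives $v^2\lambda\to1/2$. Hence

$$
\frac{\sigma_B^2}{\bar\epsilon^{\,B}(\alpha)^2}\longrightarrow2-\frac{\mathbf E\rho(G)^3}{3\,\mathbf E\rho(G)} .
$$

The relative fluctuation of the Bayes error thus stabilizes for large $\alpha$. The limit is about $1.28$ without noise, and it tends to 2 as $\mu\to1/2$.

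## 5 The dynamic case

### 5.1 The covariance

Take two times $s\le t$. If $s=t$, split the students into two groups. Let $\Gamma=\Gamma^{12}$, where 1 and 2 are students of time $t$.

This array is symmetric in the students of time $s$. They therefore drop out of the equations indexed by the other replicas, and on those replicas $\Gamma$ is the one-time solution (12) at time $t$.

Let $a,a'$ be students of time $s$, and let $c$ range over the teacher and the students of time $t$. The remaining unknowns are $y'=\Gamma_{aa'}$ and $y_c=\Gamma_{ac}$. Put $\bar y=\sum_c^*y_c$. Then (2) gives

$$
(Q^{-1}\Gamma Q^{-1})_{aa'}=\frac{y'-2q_s(\bar y-y')+q_s^2\sigma}{v_s^2},
$$

$$
(Q^{-1}\Gamma Q^{-1})_{ac}=\frac{y_c-q_t\bar y-q_su_c+q_sq_t\sigma}{v_sv_t}+\frac{q_sy'}{v_s^2}.
$$

In (6) only the examples $i\le ns$ contribute. For them, $\ell_a=\bar yg_t-y'g_s$, $\ell_c=u_cg_t$, and the sum $\sum^*g\ell$ equals $\sigma g_t^2$. Define

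$$
\chi=\frac{q_sq_t}{v_sv_t}-\frac s2\operatorname{Cov}(g_sg_t,g_t^2),\qquad
\chi'=\frac{q_s^2}{v_s^2}-\frac s2\operatorname{Cov}(g_s^2,g_t^2).
$$

Since $g$ and $g'+g^2$ are martingales, the equations $(\mathcal H\Gamma)_{aa'}=(\mathcal H\Gamma)_{ac}=0$ become

$$
\lambda_sy'-2\beta_s(\bar y-y')+\chi'\sigma=0,
$$

$$
\lambda_{st}(y_c-\bar y)+\lambda_s\bar y-\beta_s(\bar y-y')-\beta_{st}u_c+\chi\sigma=0 .
$$

Sum the second equation over $c$ and compare with the first. Using $\sigma=2/\lambda_t$, $N=2\chi'-4\chi+4\beta_{st}$ and $N'=2\chi'-2\chi+2\beta_{st}$, we get

$$
\bar y-y'=\frac{N'(s,t)}{(\lambda_s+\beta_s)\lambda_t},\qquad
2\bar y-y'=\frac{N(s,t)}{\lambda_s\lambda_t},\qquad
y_c-\bar y=\frac{\beta_{st}(\mathbf 1_{c\in\{1,2\}}-2)}{\lambda_{st}(\lambda_t+\beta_t)} .
$$

The teacher is exchangeable with the students of time $t$. Hence $\mathbf EA_sA_t$ and $\mathbf EA_sX_t$ tend to $y'$, while $\mathbf EX_sA_t\to y_0$ and $\mathbf EX_sX_t\to y_1$. It follows that $\mathbf EY_sY_t\to4y_1-2y_0-y'=2\bar y-y'$. The limiting covariances of $Y$ and $X$ are therefore, for $s\le t$,

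$$
C^B(s,t)=\frac{N(s,t)}{\lambda_s\lambda_t},\tag{13}
$$

$$
C^G(s,t)=\frac{N(s,t)}{\lambda_s\lambda_t}-\frac{N'(s,t)}{(\lambda_s+\beta_s)\lambda_t}-\frac{\beta_{st}}{\lambda_{st}(\lambda_t+\beta_t)} .\tag{14}
$$

As a check, not used in the proof, apply these formulas to noiseless linear measurements with $t<1$. There $q_t=t$ and $g_t=(B_1-B_t)/(1-t)$, and both formulas give $2s(1-t)$. This is the correct covariance for the squared projections of a uniform unit vector on nested subspaces.

### 5.2 Tightness

Let $s<t$ lie in a compact interval, with $t-s\ge n^{-c_1}$. Take $\ell=\lfloor n^{c_1}/5\rfloor$ students $a_j$ of time $s$ and as many students $b_j$ of time $t$. Put

$$
\mathsf D=\frac1\ell\sum_{j\le\ell}(\delta_{0b_j}-\delta_{0a_j}).
$$

The conditional expectation of $\mathsf D$, given the teacher and the data, is $X_t-X_s$.

Apply (11) with $K=n^{c_1}$ and $F=\mathsf D^{2p-1}$. Choose $c_1$ so small that $K^Cn^{-1/2}\le n^{-1/3}$. Then, for every $D$,

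$$
\mathbf E\mathsf D^{2p}\le(2p-1)\,\varsigma\,\mathbf E\mathsf D^{2p-2}+C_pn^{-1/4}\,\mathbf E\big(|\mathsf D|^{2p-1}+\mathsf D^{2p-2}\big)+O(n^{-D}),
$$

where $\varsigma$ is the variance that $\Gamma$ assigns to $\mathsf D$.

In $\varsigma$, the terms with equal indices $j$ contribute $O(1/\ell)$. The others vanish when $s=t$, so they contribute $O(\sqrt{t-s})$ by Lemma 3.5. The inequalities of Hölder and Jensen now give

$$
\|X_t-X_s\|_{2p}\le C_p(t-s)^{1/4}.
$$

If $1/n\le t-s<n^{-c_1}$, pass through a third time at distance about $2n^{-c_1}$. This gives the bound $C_pn^{-c_1/4}$. Thus, for all lattice times and every $p$,

$$
\|X_t-X_s\|_{2p}\le C_p|t-s|^{c_1/4}.\tag{15}
$$

The same proof applies to $A$, with disjoint pairs of students. By Kolmogorov's criterion, the linear interpolation of $(X,A)$ is tight for the uniform norm.

### 5.3 The limiting process and learning times

For $\star\in\{B,G\}$, let

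$$
\tau^\star(\alpha)=\min\{k:\epsilon_k^\star\le\bar\epsilon^{\,\star}(\alpha)\}.
$$

As $\alpha$ varies, the level $\bar\epsilon^{\,\star}(\alpha)$ covers all of $(0,1/2)$.

**Theorem 5.1** *Let the teacher be uniform on the sphere, the inputs standard gaussian, and the noise rate $\mu\in[0,1/2)$ fixed and known. Let $0<\alpha_0<\alpha_1<\infty$. The following limits hold in law in $D[\alpha_0,\alpha_1]$, as $n\to\infty$.*

*(i) Jointly,*

$$
\sqrt n\big(\epsilon^B_{\lfloor\alpha n\rfloor}-\bar\epsilon^{\,B}(\alpha)\big)\Longrightarrow-\frac{\mathcal Y_\alpha}{2\pi\sqrt{q_\alpha v_\alpha}},\qquad
\sqrt n\big(\epsilon^G_{\lfloor\alpha n\rfloor}-\bar\epsilon^{\,G}(\alpha)\big)\Longrightarrow-\frac{\mathcal X_\alpha}{\pi\sqrt{1-q_\alpha^2}} .
$$

*Here $(\mathcal X,\mathcal Y)$ is a continuous centered gaussian process. The covariance of $\mathcal Y$ is (13), and that of $\mathcal X$ is (14).*

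*(ii) The processes $(\tau^\star(\alpha)-\alpha n)/\sqrt n$ converge to continuous centered gaussian processes. For $s\le t$, their covariances are $N(s,t)/(r_sr_t)$ for the Bayes rule and $\lambda_s\lambda_tC^G(s,t)/(r_sr_t)$ for the Gibbs rule.*

*Proof.* Section 4.1 gives the finite-dimensional limits of $(X,A)$, Section 5.1 their covariances, and (15) tightness. By a union bound, the remainders in Proposition 4.1 are negligible simultaneously for all $k$ in the range. This proves (i).

For (ii), we first exclude very early crossings. Given the unlabeled inputs, each rule is one of at most $2^k$ fixed, possibly randomized, classifiers. The error of a fixed classifier is a Lipschitz function of $\theta^0$ with mean $1/2$. Concentration on the sphere gives

$$
\Pr(\epsilon^\star_k\le\tfrac12-u)\le C\,2^ke^{-cnu^2}.
$$

So for small $\alpha'>0$, with overwhelming probability, no level $\bar\epsilon^{\,\star}(\alpha)$ with $\alpha\ge\alpha_0$ is reached before $\alpha'n$.

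Now apply (i) on $[\alpha',\alpha_1+1]$. The mean curve has a negative derivative, so $\tau^\star(\alpha)-\alpha n$ is $O(\sqrt n)$ in probability, uniformly in $\alpha$. By asymptotic equicontinuity, $(\tau^\star(\alpha)-\alpha n)/\sqrt n$ is uniformly close to $-Y_\alpha/q'_\alpha$ for the Bayes rule, and to $-X_\alpha/q'_\alpha$ for the Gibbs rule. Finally $q'_\alpha=r_\alpha/\lambda_\alpha$ by Lemma 2.1. ∎

## 6 Conclusion and extensions

The gaussian behavior found in [4] for urns holds for the Bayes and Gibbs learning curves of the spherical perceptron with gaussian inputs. It holds at every noise rate below $1/2$ and throughout the proportional regime. The covariances require only the solution of (1) and gaussian integrals in at most two variables.

We have not treated $k/n\to0$ or $k/n\to\infty$, and the limit in Section 4.4 is taken after $n\to\infty$. The proof uses the correct posterior, so it does not cover a learner who misjudges $\mu$. Boolean inputs and Boolean weights break the invariance behind Lemma 3.1, and would need another identity. That invariance does hold for other teachers built from signs of linear forms, such as committee machines, which may be the next case to study.

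## 7 Appendix

### 7.1 The replica equation

We prove Lemma 2.1. Let $p=\mu+\kappa\Phi$ and $\rho=\kappa\varphi/p$. Combining the two gaussian densities in $r(q)=2\,\mathbf E[(\partial_\omega Z)^2/Z](q,\sqrt q\,G)$ gives

$$
r(q)=\frac{c_0}{\sqrt{1-q}}\,\mathbf E\rho(\sqrt q\,G).\tag{16}
$$

We may replace $\rho$ by its even part $\rho_e=\kappa\varphi/(2p(1-p))$. For $u>0$, Mills' inequality gives

$$
(\log\rho_e)'(u)\le-u+\frac{\kappa\varphi(u)}{1-p(u)}\le-u+\frac{\varphi(u)}{1-\Phi(u)}\le\frac1u .
$$

So $\mathbf E\rho(\sqrt q\,G)/\sqrt q$ is nonincreasing in $q$. Equation (1) reads

$$
t=\frac1{c_0}\sqrt{\frac q{1-q}}\ \frac{\sqrt q}{\mathbf E\rho(\sqrt q\,G)} .
$$

The right side has a positive derivative and runs from 0 to $\infty$. Differentiating (1) gives $\lambda_tq'_t=r_t$, so $\lambda_t>0$. The Cauchy–Schwarz inequality then gives $\lambda_{st}>0$. Lastly, $v_t+v_t^2g'_t$ is the conditional variance of $B_1$ given $B_{q_t}$ under the tilted law. It is positive, so $\beta_t>0$. ∎

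### 7.2 Inversion of $\mathcal H$

We prove Lemma 3.5. By (2) and (6),

$$
\begin{aligned}(\mathcal HU)_{ab}={}&\lambda_{t_at_b}U_{ab}+\sum\nolimits_c^*h_1(t_a,t_b,t_c)U_{ac}+\sum\nolimits_c^*h_1(t_b,t_a,t_c)U_{bc}\\&+\sum\nolimits_{c,d}^*h_2(t_a,t_b,t_c,t_d)U_{cd},\end{aligned}\tag{17}
$$

where $\lambda$ is extended symmetrically. The coefficients are $\frac12$-Hölder in the times, because $g_t$ and $g'_t$ are $\frac12$-Hölder in every $L^p$.

Let $J_s$ consist of the teacher and the students of time $s$. Suppose $U$ is symmetric in the students of every other time. Those students then drop out of the equations indexed by $J_s$. By the martingale property, these equations are the one-time system (7). Hence

$$
\text{for such an array, }\mathcal HU=0\text{ implies }U=0\text{ on }J_s\times J_s.\tag{18}
$$

Now let $\mathcal HU=0$, with $U$ supported by $I$. For a student $a$, let $a'$ be a student of the same time outside $I$. We argue in three steps.

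1. For distinct students $a,b$, the operator (17) multiplies the double difference $U_{ab}-U_{a'b}-U_{ab'}+U_{a'b'}$ by $\lambda_{t_at_b}>0$. So all double differences vanish.

2. Fix a student $a$ of time $s$. Subtract from $U$ the array obtained by exchanging $a$ and $a'$. The result $\tilde U$ is in the kernel, and it lives on the rows and columns $a,a'$. By step 1 it is symmetric in the students of other times, so it vanishes on $J_s\times J_s$ by (18). Let $b$ be a student of another time. In (17), the first sum reduces to $J_s$ and vanishes, and the other two vanish by antisymmetry. So $\tilde U_{ab}=0$, and $\tilde U=0$.

3. Thus $U$ is symmetric in the students of every time. By (18) it vanishes on each $J_s\times J_s$. For students of different times, (17) now reads $\lambda_{t_at_b}U_{ab}=0$. So $U=0$.

This argument remains valid when two groups of students have the same time.

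To get the bound, decompose arrays by these differences into parts depending on two, one or no particular students. By (17), $\mathcal H$ is block triangular in this decomposition. Its diagonal blocks are copies of finitely many matrices of bounded size, independent of $I$. They are invertible by the above, and they are Hölder in the times, so their inverses are bounded on compact sets. The other blocks have norm $O(|I|^2)$. ∎

### 7.3 A first concentration estimate

We prove (9). Of the preceding results we use only Lemma 2.1 and (5).

**The entropy curve.** Let $z_j(x)=\int P(\theta\cdot x)\,d\nu_j$, and let $\mathrm{ent}$ be the binary entropy. Put

$$
H_j=\int\mathrm{ent}(z_j)\,d\gamma,\qquad h(q)=\mathbf E\,\mathrm{ent}\big(Z(q,\sqrt q\,G)\big).
$$

The function $h$ extends continuously to $[0,1]$, and Itô's formula gives $h'=-r/2\le-c_0^2/2$. By concavity, $\mathbf EH_j$ is nonincreasing and lies in the range of $h$. So $\hat q_j=h^{-1}(\mathbf EH_j)$ is nondecreasing.

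Given $\mathcal F_j$, the example $x_{j+1}$ has density $2z_j$. Hence $\log(V_j/V_{j+1})$ is nonnegative, has conditional mean $H_j$, and exceeds $u$ with probability at most $2e^{-u}$. Burkholder's inequality gives $\log V_k+\sum_{j<k}H_j\prec\sqrt n$.

Given $\theta^0$, the examples are independent, and the law of $V_k$ does not depend on $\theta^0$. By exchangeability, deleting any one example changes $\log V_k$ by a quantity with the same exponential tail. Burkholder's inequality for the Doob martingale gives $\log V_k-\mathbf E\log V_k\prec\sqrt n$. Therefore

$$
\sum_{j<k}(H_j-\mathbf EH_j)\prec\sqrt n.\tag{19}
$$

Let $C_j$ be the covariance matrix of $\nu_j$. Since $\mathbf E[x_{j+1}\mid\theta^0,\mathcal F_j]=c_0\theta^0$,

$$
\mathbf E\big[(w_{j+1}-w_j)x_{j+1}^\top\mid\mathcal F_j\big]=c_0C_j .
$$

The coordinates of $x_{j+1}$ are conditionally orthonormal. Bessel's inequality gives $c_0^2\operatorname{tr}C_j^2\le\mathbf E[|w_{j+1}-w_j|^2\mid\mathcal F_j]$. As $w_j$ is a martingale in the unit ball,

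$$
\mathbf E\Big[\sum_{l\ge j}\operatorname{tr}C_l^2\ \Big|\ \mathcal F_j\Big]\le c_0^{-2}.
$$

Expanding the $p$-th power bounds the $p$-th moment of the whole sum by $p!\,c_0^{-2p}$. Thus $\sum_j\operatorname{tr}C_j^2\prec1$.

With $p,\hat p$ as in Proposition 4.1, the arcsine formula for gaussian signs gives

$$
\frac\pi2\|p-\hat p\|_2^2=\iint\arcsin(\theta\cdot\theta')\,d\nu_j\,d\nu_j-2\int\arcsin(\theta\cdot w_j)\,d\nu_j+\arcsin|w_j|^2 .
$$

Both $\theta\cdot\theta'$ and $\theta\cdot w_j$ have mean $|w_j|^2$ and variance at most $3(\operatorname{tr}C_j^2)^{1/2}$. Since $\arcsin$ and $\mathrm{ent}$ are $\frac12$-Hölder,

$$
|H_j-h(|w_j|^2)|\le C(\operatorname{tr}C_j^2)^{1/32}.\tag{20}
$$

**Concentration where the curve is flat.** Let $m=\lfloor n^{3/4}\rfloor$. Call $k$ *$c$-flat* if $\mathbf EH_{k-2m}-\mathbf EH_{k+2m}\le n^{-c}$. For such a $k$, put $q=\hat q_k$ and $\eta^2=n^{-c}+m^{-1/32}$.

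By (19) and (20), the average of $h(|w_j|^2)$ is $h(q)+O_\prec(\eta^2)$ on each of $[k-m,k)$ and $[k,k+m)$. Since $h$ is bounded and $h'\le-c_0^2/2$, the sets

$$
J_-=\{j\in[k-m,k):|w_j|^2\ge q-\eta\},\qquad J_+=\{j\in[k,k+m):|w_j|^2\le q+\eta\}
$$

both have at least a constant times $\eta m$ elements, with overwhelming probability.

Draw $\theta^1$ from $\nu_k$, and adjoin it to $\mathcal F_j$ for $j\ge k$. Let $u_j$ be bounded adapted vectors. The conditional mean of $u_j\cdot x_{j+1}$ is $c_0u_j\cdot w_j$, and it becomes $c_0u_j\cdot\theta^0$ if $\theta^0$ is also given. Subtracting the two martingales gives $\sum u_j\cdot(\theta^0-w_j)\prec\sqrt m$ on either window. Indicators of $J_\pm$ are adapted, so

$$
\operatorname{avg}_{J_\pm}\,u_j\cdot(\theta^0-w_j)\prec\eta.\tag{21}
$$

Let $\bar w$ be the average of $w_j$ over $J_-$. We have $|\theta^0-w_j|^2=1-|w_j|^2-2w_j\cdot(\theta^0-w_j)$. So (21) and convexity give

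$$
|\theta^0-\bar w|^2\le1-q+O_\prec(\eta),\qquad\operatorname{avg}_{J_+}|\theta^0-w_j|^2\ge1-q-O_\prec(\eta).
$$

Applying (21) with $u_j=w_j-\bar w$ gives

$$
\operatorname{avg}_{J_+}|w_j-\bar w|^2=|\theta^0-\bar w|^2-\operatorname{avg}_{J_+}|\theta^0-w_j|^2+O_\prec(\eta).
$$

The left side is therefore $O_\prec(\eta)$, and $|\theta^0-\bar w|^2=1-q+O_\prec(\eta)$. Using (21) once more, $u\cdot(\theta^0-\bar w)\prec\sqrt\eta$ for $u=\bar w$ and for $u=\theta^1$.

The first choice gives $\theta^0\cdot\bar w=q+O_\prec(\sqrt\eta)$. By exchangeability the same holds for $\theta^1\cdot\bar w$. The second choice then gives

$$
R_{01}-\hat q_k\prec\sqrt\eta\qquad\text{for }c\text{-flat }k.\tag{22}
$$

The same proof gives (22) when $\theta^1$ is drawn from $\nu_{k-1}$.

**Identification of the curve.** For flat $k$, (22) shows that $\hat q_k=\mathbf E|w_k|^2+o(1)$. This quantity stays away from 0, since the Cauchy–Schwarz inequality gives

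$$
\mathbf E|w_k|^2\ge\frac{(\mathbf E\,\theta^0\cdot\sum x_i)^2}{\mathbf E|\sum x_i|^2}\ge\frac{c_0^2k}{n+k}.
$$

It also stays away from 1. Given the unlabeled inputs, $w_k$ takes at most $2^k$ values. A union bound over spherical caps gives $\Pr(\theta^0\cdot w_k\ge u)\le2^k(1-u^2)^{(n-1)/2}$, and $\mathbf E|w_k|^2=\mathbf E\,\theta^0\cdot w_k$.

So (A) holds with $q=\hat q_k$ at every $\frac18$-flat $k$. By (5) and Lemma 2.1, $\hat q_k=q_{k/n}+O(n^{-c})$ at these indices, for some $c>0$.

The total decrease of $\mathbf EH_j$ is at most $\log2$. Hence only $O(n^{7/8})$ indices fail to be $\frac18$-flat. Both $\hat q_k$ and $q_{k/n}$ are monotone, and $t\mapsto q_t$ is locally Lipschitz. So $\hat q_k=q_{k/n}+O(n^{-c})$ for all $k$ in any compact range, with a possibly smaller $c$. Every such $k$ is then $c'$-flat for some $c'>0$, and (22) gives (9). ∎
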